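# The weak recovery threshold of wide overlapping and nonoverlapping models with strongly mixed rows

Claude

*Autonomous unpublished manuscript*

## Abstract

In the overlapping and nonoverlapping model (ONM) of Qing (2021), the $n_r$ row nodes of a directed network have mixed memberships in $K_r$ communities, and each of the $n_c$ column nodes belongs to one of $K_c$ communities. We study ONM with Dirichlet row memberships and bounded expected degrees that do not depend on the memberships. Suppose that every Dirichlet parameter is at least $60$ and that $\sqrt{n_c/n_r}\ge 60\tau$, where $\tau$ is an incoherence parameter. We prove that the Kesten–Stigum bound is then the exact threshold for weak recovery. At or below it no estimator asymptotically beats a constant guess, and above it a polynomial-time estimator is correlated with the signal. The connectivity matrix needs no symmetry, and the constant $60$ serves for all fixed $K_r$ and $K_c$. Examples show that $60$ cannot be replaced by $2$ in the first condition, nor $60\tau$ by $(\tau-4)/2$ in the second. We also treat known bounded degree heterogeneity, and networks in which both sides overlap.

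## 1 Introduction

Block models for directed networks differ in which nodes may belong to several communities. No node may do so in the stochastic co-blockmodel of Rohe et al. (2016). Every node may do so in the DiMMSB of Qing and Wang (2021), a directed version of the mixed membership stochastic blockmodel (MMSB) of Airoldi et al. (2008). Between the two lies the ONM of Qing (2021), in which rows overlap and columns do not. That paper fits ONM and its degree-corrected extension ODCNM by spectral algorithms, and proves consistency when the degrees grow at least logarithmically. For $K_r<K_c$, its column error bounds involve a separation parameter $\delta_c$ for which no lower bound is given. We ask how sparse an ONM network can be before every method fails completely.

The natural candidate is the Kesten–Stigum (KS) bound (Kesten and Stigum, 1966; Decelle et al., 2011). It is the true threshold for two symmetric communities (Mossel et al., 2015, 2018; Massoulié, 2014). Gulikers et al. (2018) extend the impossibility half to degree correction, and Florescu and Perkins (2016) find the sharp threshold in a bipartite model with two symmetric communities on each side. Building on Sly (2011), Mossel et al. (2022) prove sharpness for three or four symmetric communities of sufficiently large degree. With more communities, recovery can be possible below the bound (Banks et al., 2016; Abbe and Sandon, 2018). For the symmetric MMSB, Hopkins and Steurer (2017) reach the KS bound in polynomial time and give a lower bound against low-degree polynomials. For Gaussian mixtures, Lesieur et al. (2016) predicted that the spectral threshold is optimal when the sample size is large enough relative to the dimension and the number of clusters. The sharpness theorems above concern at most four communities, and they use symmetry to reduce the problem to a scalar recursion.

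This paper makes three contributions. First, we prove that the KS bound is sharp in wide ONM networks with strongly mixed Dirichlet rows. The numbers of communities are arbitrary, and so is the connectivity matrix, provided that degrees are uninformative. The conditions are explicit, no large-degree limit is taken, and $\delta_c$ plays no role. Second, we show that both the mixing and the width conditions are needed, up to constants. Third, we obtain thresholds for ODCNM and DiMMSB, and an information-theoretic lower bound for MMSB, under similar mixing conditions.

The proof uses the asymmetry that defines ONM. At a pure column node, the combined information from its neighbors can exceed the sum of their separate contributions. At a strongly mixed row node it falls short of that sum, by an amount that we bound below uniformly in $K_r$. In a wide network the shortfall outweighs the excess.

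***Notations.*** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, $e_k$ for a standard basis vector and $M'$ for a transpose. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$. Products, quotients and inequalities of vectors are entrywise. In an inner product space, $|f|$ is the norm and $f\otimes g$ is the tensor product, identified with the map $h\mapsto\langle g,h\rangle f$. The semidefinite order is $\preceq$.

## 2 The threshold under the overlapping and nonoverlapping model

Let the rows of $\Pi_r\in\mathbb R^{n_r\times K_r}$ be probability vectors. Let $\Pi_c\in\{0,1\}^{n_c\times K_c}$ encode the column labels $\ell(j)\in[K_c]$. Under ONM, given the memberships, the entries of $A$ are independent with
$$A(i,j)\sim\mathrm{Bernoulli}(\Omega(i,j)),\qquad \Omega=\rho\,\Pi_r\tilde P\Pi_c'.$$

**Assumption 1.** The integers $K_r,K_c\ge2$, a positive vector $\alpha\in\mathbb R^{K_r}$, a positive probability vector $q\in\mathbb R^{K_c}$ and a nonnegative matrix $\tilde P\neq\mathbf 1\mathbf 1'$ are fixed. Put $\alpha_0=\sum_k\alpha_k$ and $p=\alpha/\alpha_0$.

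- The rows of $\Pi_r$ have law $\mathrm{Dirichlet}(\alpha)$ and the labels have law $q$, all independently.
- As $n_r,n_c\to\infty$, we have $\rho n_c\to d_r$ and $\rho n_r\to d_c$, with $d_r,d_c\in(0,\infty)$.
- $p'\tilde P=\mathbf 1'$ and $\tilde Pq=\mathbf 1$.

The last item fixes the scale of $\tilde P$ and says that expected degrees do not depend on memberships. Without it, degrees alone are informative at every density. Estimators may use $\rho,\alpha,q$ and $\tilde P$.

Give $\mathbb R^{K_r}$ the inner product $\langle f,g\rangle=\sum_kp_kf_kg_k$, and let $H$ be the orthogonal complement of $\mathbf 1$. The vectors
$$x_i=\Pi_r(i,:)'/p-\mathbf 1,\qquad f_l=\tilde P(:,l)-\mathbf 1$$
lie in $H$, and
$$\Omega(i,j)=\rho\,(1+W(i,j)),\qquad W(i,j)=\langle x_i,f_{\ell(j)}\rangle .$$
With $b=1+\alpha_0$, we have $\mathbb Ex_i=0$, $\mathbb E\,x_i\otimes x_i=I/b$ on $H$, and $\sum_lq_lf_l=0$. Define
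$$\Sigma=\sum_lq_l\,f_l\otimes f_l,\quad \lambda^2=\|\Sigma\|,\quad \tau=\frac{\max_l|f_l|^2}{\lambda^2},\quad \gamma=\lim\sqrt{\frac{n_c}{n_r}},\quad \kappa=\frac{d_rd_c\lambda^4}{b^2}.$$
Here $\lambda\in(0,1]$ is the second singular value of $\mathrm{diag}(p)^{1/2}\tilde P\,\mathrm{diag}(q)^{1/2}$. The incoherence parameter satisfies $1\le\tau\le1/\min_lq_l$. The KS bound is $\kappa=1$. We write $\alpha_{\min}$ and $p_{\min}$ for the smallest entries of $\alpha$ and $p$.

**Definition 2.** The model is *unrecoverable* if, for any two distinct nodes, the expected total variation distance between the joint posterior and the joint prior of their memberships tends to $0$. The *gain* of an estimator $\hat W$ is
$$\frac{1}{n_rn_c}\,\mathbb E\big(\|W\|_F^2-\|W-\hat W\|_F^2\big).$$
The largest possible gain is $\mathcal R=\mathbb E\big(\mathbb E[W(1,1)\mid A]\big)^2$. *Weak recovery* is possible if $\liminf\mathcal R>0$.

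An unrecoverable model has $\mathcal R\to0$.

### 2.1 An algorithm above the threshold

We use self-avoiding walks computed by color coding (Alon et al., 1995), following Hopkins and Steurer (2017). Put $n=\sqrt{n_rn_c}$, and suppose that $\kappa>1$.

> **Algorithm 1 (Walk estimator).**
> 1. Set $Y=A/\rho-\mathbf 1\mathbf 1'$. Let $L$ be the least odd integer above $4\log n/\log\kappa$, and let $\varrho=(L+1)!/(L+1)^{L+1}$.
> 2. Color all nodes independently and uniformly with $L+1$ colors. For each row $i$ and column $j$, sum $\prod_{e\in\omega}Y(e)$ over the alternating walks $\omega$ of length $L$ from $i$ to $j$ whose nodes have distinct colors.
> 3. Average over $\lceil1/\varrho\rceil$ independent colorings and divide by $\varrho$. Return the resulting matrix multiplied by the deterministic scalar given in Appendix B.3.

Step 2 is a dynamic program over sets of colors, and $\varrho\ge e^{-L-1}$. The running time is therefore polynomial in $n$ for fixed $\kappa>1$.

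### 2.2 Main results for ONM

The lower bound rests on two inequalities, one for each side of the network. Let $x$ have the law of $x_i$.

**Lemma 3 (An overlapping node).** Let $\nu$ be a finite measure on $\{f\in H:f\ge-\mathbf 1\}$ with $\int f\,d\nu=0$. Given $x$, observe a Poisson process with intensity $(1+\langle x,f\rangle)\nu(df)$. Let $u$ be the posterior mean of $x$, and put
$$Q=b\,\mathbb E\,u\otimes u,\qquad J=b^{-1}\int f\otimes f\,d\nu .$$
If $\alpha_{\min}\ge60$, then
$$\operatorname{tr}Q+\tfrac14\operatorname{tr}Q^2\le\operatorname{tr}J .$$
If $\alpha_{\min}\ge21$, the same holds with $1/4$ replaced by an absolute constant $c_0>0$.

A single point $f$ gives $b|u|^2=|f|^2/b$, so $\operatorname{tr}J$ is the expected sum of the separate contributions of the points. Lemma 3 is thus a strict subadditivity property. Subadditivity underlies the KS bound for binary symmetric labels on trees (Evans et al., 2000). Here it holds in every dimension and for every $\nu$.

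**Lemma 4 (A nonoverlapping node).** Let $u$ be a conditional expectation of $x$, with law $\nu_0$, and put $Q=b\,\mathbb E\,u\otimes u$. Draw $l\sim q$ and observe a Poisson process with intensity $d\,(1+\langle u,f_l\rangle)\nu_0(du)$. Let $\hat f$ be the posterior mean of $f_l$, and put $\epsilon=d\tau\lambda^2/b$. Then
$$\mathbb E|\hat f|^2\le\frac{d\lambda^4}{b}\Big(\operatorname{tr}Q+8\epsilon e^{16\epsilon}\operatorname{tr}Q^2\Big).$$

The same quantity $\operatorname{tr}Q^2$ appears in both lemmas, and this is what lets us combine them.

**Theorem 5.** Under ONM and Assumption 1, suppose that
$$\alpha_{\min}\ge60\qquad\text{and}\qquad\gamma\ge60\tau.\tag{1}$$

1. If $\kappa\le1$, the model is unrecoverable.
2. If $\kappa>1$, Algorithm 1 has gain at least $c(1-\kappa^{-1/2})^2$ for all large $n$. This part does not need (1).
3. If $1<\kappa\le6/5$, then $\limsup\mathcal R\le C(\kappa-1)^2$.

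The constants $c,C>0$ depend only on $\alpha,q,\tilde P$ and $\gamma$.

So under (1) weak recovery is possible exactly when $\kappa>1$. Just above the threshold the best gain has order $(\kappa-1)^2$, and Algorithm 1 attains this order. The next corollary states the lower bound in terms of the usual membership losses.

**Corollary 6.** Under ONM and Assumption 1, let $\kappa\le1$. Suppose that either (1) holds or $\alpha_{\min}\ge60\max(1,d_c)$. Then all estimators of the row memberships and column labels satisfy
$$\liminf\ \mathbb E\min_{\mathcal P}\frac1{n_r}\sum_i\|\hat\Pi_r(i,:)-\Pi_r(i,:)\mathcal P\|_1\ \ge\ \min_y\mathbb E\|y-\Pi_r(1,:)\|_1,$$
$$\liminf\ \mathbb E\min_{\sigma}\frac1{n_c}\#\{j:\hat\ell(j)\ne\sigma(\ell(j))\}\ \ge\ 1-\max_lq_l ,$$
where $\mathcal P$ and $\sigma$ range over permutations. Constant guesses attain both bounds.

**Remark 7.** Condition (1) need not become stronger as $K_c$ grows. Take $K_r=3$ and uniform $q$, and let the $f_l$ form a small regular $K_c$-gon centered in the plane $H$. Then $\tau=2$ for every $K_c\ge3$, although neighboring communities become arbitrarily close.

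**Remark 8.** Qing (2021) requires a pure row in each row community. Part 1 of Theorem 5 still holds for the original nodes if any fixed number of pure rows is appended and their memberships are revealed. See Appendix B.1.

## 3 The threshold under degree correction and two-sided overlap

Under ODCNM, $\Omega=\rho\,\Pi_r\tilde P\Pi_c'\Theta_c$, where $\Theta_c$ is diagonal with entries $\theta_c(j)$. We take these weights to be i.i.d., independent of the memberships, with values in $(0,\theta_{\max}]$, mean $1$ and second moment $m_2$. The matrix $W$ is unchanged, and we now set
$$\kappa=m_2\,d_rd_c\lambda^4/b^2 .$$
We reveal $\Theta_c$ to the estimator, so that Definition 2 conditions on $(A,\Theta_c)$. This strengthens the lower bound, but it is an assumption for the algorithm, which now uses $Y=A/\rho-\mathbf 1\mathbf 1'\Theta_c$.

**Theorem 9.** Under ODCNM with $\Theta_c$ known and Assumption 1, the three conclusions of Theorem 5 hold with (1) replaced by
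$$\alpha_{\min}\ge60\qquad\text{and}\qquad\gamma\ge60\,\tau\,\theta_{\max}/\sqrt{m_2}.\tag{2}$$
The constants $c,C$ may also depend on the law of the weights.

Taking $\Theta_c=I$ gives Theorem 5. When the columns also overlap strongly, Lemma 3 applies on both sides and no width condition is needed.

**Theorem 10.**

1. (DiMMSB.) In Assumption 1, let the rows of $\Pi_c$ instead have law $\mathrm{Dirichlet}(\alpha^*)$, with mean $q$ and $b^*=1+\sum_l\alpha_l^*$. Put $\kappa=d_rd_c\lambda^4/(bb^*)^2$, where $\lambda$ is still the second singular value above. Suppose that $\alpha_{\min},\alpha^*_{\min}\ge21$. Then the model is unrecoverable for $\kappa\le1$, and Algorithm 1 achieves weak recovery for $\kappa>1$.
2. (MMSB.) Let $n$ nodes have independent $\mathrm{Dirichlet}(\alpha)$ memberships $\pi_i$. Join each pair independently with probability $(d/n)\pi_i'\tilde P\pi_j$, where $\tilde P$ is symmetric and nonnegative with $\tilde Pp=\mathbf 1$. Define $\lambda$ with $q=p$. If $\alpha_{\min}\ge21$ and $d\lambda^2\le b^2$, the model is unrecoverable.

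In the symmetric MMSB with $K$ communities, $d\lambda^2=b^2$ is the threshold reached by Hopkins and Steurer (2017). It is therefore information-theoretically optimal whenever $\alpha_0\ge21K$.

## 4 Examples

Neither condition in (1) can be dropped, even with only two row communities.

**Theorem 11.** Let $K_c\ge2$, $a>0$, $\tau>1$ and $\gamma>0$ satisfy
$$(2-4/a)\,\gamma\le\tau-4 .$$
There is an ONM satisfying Assumption 1, with $K_r=2$, $\alpha_{\min}=a$ and the given $K_c,\tau,\gamma$, in which $\kappa<1$ and weak recovery is possible. Its matrix $\tilde P$ has rank two and distinct columns.

*Example 1: too little mixing.* If $a\le2$ and $\tau\ge4$, the KS bound can be beaten however wide the network is.

*Example 2: too few columns.* If $\gamma\le(\tau-4)/2$, the KS bound can be beaten however large $\alpha_{\min}$ is.

Thus, for large $\tau$, the aspect ratio $n_c/n_r$ that guarantees sharpness has order exactly $\tau^2$. The proof transfers to ONM the third-moment criterion of Lesieur et al. (2017), using a formula of Miolane (2017).

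## 5 Discussions

For wide networks with strongly mixed Dirichlet rows and uninformative degrees, we have located the sparsity at which all inference under ONM stops. The threshold depends on $\tilde P$ only through $\lambda$. It does not depend on the smallest singular value or the separation $\delta_c$, which govern the spectral bounds of Qing (2021).

Our constants are not optimal. Under (1), the row degree at the threshold is $\gamma b/\lambda^2$, a large explicit number, while the column degree $b/(\gamma\lambda^2)$ can be arbitrarily small. We do not know whether the constants $60$ and $21$ in the mixing conditions can be lowered to every number above $2$, with a suitable width condition under ONM. We also leave open growing $K_r$ and $K_c$, and the algorithmic half of Theorem 9 when $\Theta_c$ is unknown.

## Appendix A. Proofs of the one-node inequalities

Both lemmas concern the following experiment. Let $z$ be a hidden variable and $\nu$ a finite measure on marks $y$. Let $a(z,y)\ge-1$ be bounded, with $\int a(z,y)\nu(dy)=0$ for every $z$ and $\mathbb Ea(z,y)=0$ for every $y$. Given $z$, marks arrive as a Poisson process with intensity $(1+a(z,y))\nu(dy)$ per unit time. The lemmas are statements about time $t=1$.

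The total rate does not depend on $z$. Hence the posterior is proportional to the prior times $\prod_j(1+a(z,y_j))$. Write $\mathbb E_t$ for the posterior expectation at time $t$, and put $v=\mathbb E_ta(z,y)$, so that $\mathbb Ev=0$. For a bounded vector-valued $\phi(z)$, one more mark $y$ changes $\mathbb E_t\phi$ by the vector $\Delta$ given by
$$(1+v)\Delta=\mathbb E_t[\phi a]-v\,\mathbb E_t\phi .\tag{3}$$
If $v=-1$, the right side vanishes and we set $\Delta=0$. Define $\mathcal E[\,\cdot\,]=\mathbb E\int(1+v)(\,\cdot\,)\,d\nu$. Then
$$\frac d{dt}\,\mathbb E|\mathbb E_t\phi|^2=\mathcal E|\Delta|^2.\tag{4}$$
To see this, condition on the number of marks, differentiate its Poisson weights, and use the orthogonality of martingale increments. This also shows that the left side is smooth in $t$.

### A.1 Proof of Lemma 3

We compare the posterior mean with the best linear estimator. We show that a large difference at one time would persist at all later times, which is impossible.

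Take $z=\phi=x$ and $a=\langle x,f\rangle$. At time $t>0$ put
$$u=\mathbb E_tx,\qquad v=\langle u,f\rangle,\qquad Q=b\,\mathbb E\,u\otimes u,\qquad J=\frac tb\int f\otimes f\,d\nu .$$
Then $0\preceq Q\preceq I$. By (3), $(1+v)\Delta=Vf$, where $V$ is the posterior covariance and $\mathbb EV=(I-Q)/b$. If $J=0$ then $Q=0$, so assume $J\ne0$.

**Step 1: the linear estimator.** The sum $Z$ of the marks satisfies $\mathbb E\,x\otimes Z=J$ and $\mathbb E\,Z\otimes Z=b(J+J^2)$. Put $\hat x=(I+J)^{-1}Z/b$ and $Q_0=J(I+J)^{-1}$. Then
$$D:=Q-Q_0=b\,\mathbb E\,(u-\hat x)\otimes(u-\hat x)\succeq0 .$$
Define the nonnegative numbers
$$\zeta=\operatorname{tr}D,\qquad\Phi=\operatorname{tr}(JQ_0),\qquad w=\operatorname{tr}(QJ),\qquad S=\operatorname{tr}(D(I+J)).$$
Since $J=Q_0+JQ_0$,
$$\operatorname{tr}Q=\operatorname{tr}J-\Phi+\zeta,\qquad w=\Phi+S-\zeta,\qquad S=\operatorname{tr}Q+w-\operatorname{tr}J\ge\zeta.\tag{5}$$

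**Step 2: an identity from conjugacy.** Let $\pi=p(\mathbf 1+x)$ be the membership vector. We have $1+\langle x,f\rangle=\sum_k\pi_k(1+f_k)$, where $f_k$ here denotes a coordinate of $f$. So we may give each mark a hidden label $k$, with labeled intensity $\pi_k(1+f_k)\nu(df)$. This is the augmentation used in collapsed Gibbs sampling for topic models (Griffiths and Steyvers, 2004).

Given the $N$ marks and their labels $k_1,\dots,k_N$, the law of $\pi$ is $\mathrm{Dirichlet}(\alpha+\sum_je_{k_j})$. The conditional mean of $x$ is therefore $(\alpha_0+N)^{-1}\sum_j(e_{k_j}/p-\mathbf 1)$. Pairing it with $(\alpha_0+N)u$ gives
$$\mathbb E\,(\alpha_0+N)|u|^2=\mathbb E\sum_j\langle e_{k_j}/p-\mathbf 1,u\rangle.\tag{6}$$
Since $\mathbf 1+u>0$, we have $1+v=\langle\mathbf 1+u,\mathbf 1+f\rangle>0$. Define
$$\Gamma=\frac{(\mathbf 1+u)(f-v\mathbf 1)}{1+v}.$$
Then $p(\mathbf 1+u+\Gamma)=p(\mathbf 1+u)(\mathbf 1+f)/(1+v)$ is the conditional law of the label of an additional mark $f$.

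Apply the Mecke formula conditionally on $x$. The right side of (6) equals $t\,\mathcal E\langle u+\Gamma,u+\Delta\rangle$, and $\mathbb EN|u|^2=t\,\mathcal E|u+\Delta|^2$. Moreover $(1+v)(\Gamma-\Delta)$ is linear in $f$, so $\mathcal E\langle\Gamma-\Delta,u\rangle=0$. Hence
$$\alpha_0\,\mathbb E|u|^2=t\,\mathcal E\langle\Gamma-\Delta,\Delta\rangle.\tag{7}$$

Use the inner product $(\xi,\xi^*)=(t/b)\,\mathcal E\langle\xi,\xi^*\rangle$, and put $\tilde\Delta=b\Delta-f$ and $\tilde\Gamma=\Gamma-f$. From $\mathbb Eu=0$, $\mathbb EV=(I-Q)/b$ and $t\,\mathbb E\int v^2d\nu=w$, we get
$$(f,f)=\operatorname{tr}J,\qquad(\tilde\Delta,f)=-w,\qquad(\tilde\Gamma,f)=-w/b .$$
Let $\Psi=(\tilde\Delta,\tilde\Delta)$ and $G=(\tilde\Gamma,\tilde\Gamma)$. By (4),
$$t\frac d{dt}\operatorname{tr}Q=(b\Delta,b\Delta)=\operatorname{tr}J-2w+\Psi.\tag{8}$$
Multiplying (7) by $b$ gives $\alpha_0\operatorname{tr}Q=b(\Gamma,b\Delta)-(b\Delta,b\Delta)$. Expanding both terms and using $b=1+\alpha_0$ and (5), we obtain
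$$\alpha_0S=b(\tilde\Gamma,\tilde\Delta)-\Psi\le b\sqrt{G\Psi}.\tag{9}$$

**Step 3: a bound on $G$.** The definition of $\Gamma$ gives two identities:
$$\tilde\Gamma=uf-v(\mathbf 1+u+\Gamma),\qquad(1+v)\tilde\Gamma=uf-v(\mathbf 1+u+f).$$
Every probability vector $r$ has $|r/p|\le R:=p_{\min}^{-1/2}$. So $\mathbf 1+u+\Gamma$, $\mathbf 1+u$ and $\mathbf 1+f$ have norm at most $R$, and so does $f$, since $f\perp\mathbf 1$. Multiplying the norms of the two identities yields
$$(1+v)|\tilde\Gamma|^2\le(|uf|+R|v|)(|uf|+2R|v|).$$

Extend $Q,Q_0,D,J$ by zero on $\mathbf 1$, and write them in the orthonormal basis $e_k/\sqrt{p_k}$. Put $\Xi=\sum_kQ_{kk}J_{kk}$. Then
$$t\,\mathbb E\int|uf|^2d\nu=\sum_kQ_{kk}J_{kk}/p_k\le R^2\,\Xi .$$
By the Cauchy–Schwarz inequality,
$$G\le\frac{\Xi+3\sqrt{\Xi w}+2w}{b\,p_{\min}}.\tag{10}$$
Next use $J=JQ_0+Q_0$ and $Q=Q_0+D$, together with $Q_{kk}\le1$, $(Q_0)_{kk}\le1$ and $\operatorname{tr}Q_0^2\le\Phi$. These give
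$$\Xi=\sum_kQ_{kk}(JQ_0)_{kk}+\sum_k(Q_0)_{kk}^2+\sum_kD_{kk}(Q_0)_{kk}\le2\Phi+\zeta.\tag{11}$$

**Step 4: a differential inequality.** Fix $\eta\in(0,1)$, put $C_\eta=1+4/\eta+3\sqrt{(1+2/\eta)/\eta}$, and assume that
$$\alpha_{\min}\ge\tfrac12+(1+1/\eta)C_\eta.\tag{12}$$
Consider
$$g(t)=\zeta-\eta\Phi=\operatorname{tr}Q-\operatorname{tr}J+(1-\eta)\Phi .$$
Suppose that $g(t)>0$. Then $S\ge\zeta>\eta\Phi$, so (5) and (11) give $w\le S/\eta$ and $\Xi\le(1+2/\eta)S$. By (10), $G\le C_\eta S/(bp_{\min})$. Since $\alpha_{\min}/b\le1/2$, it follows from (9) and (12) that
$$\Psi\ge\frac{\alpha_0\alpha_{\min}}{b\,C_\eta}\,S\ge\frac{\alpha_{\min}-1/2}{C_\eta}\,S\ge(1+1/\eta)S .$$
The function $\Phi/t$ is nondecreasing, so $t\,d\Phi/dt\ge\Phi$. Thus (8) and (5) give
$$t\frac{dg}{dt}\ge\Psi-2w+(1-\eta)\Phi=\Psi-2S+2\zeta-(1+\eta)\Phi\ge(1/\eta-1)(S-\zeta)\ge0 .$$
So if $g$ is positive at some time, it stays positive forever. But $\zeta\le K_r$ and $\Phi\to\infty$ as $t\to\infty$. Hence $\zeta\le\eta\Phi$ at all times.

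Consequently $\operatorname{tr}Q\le\operatorname{tr}J-(1-\eta)\Phi$, and
$$\operatorname{tr}Q^2=\operatorname{tr}Q_0^2+\operatorname{tr}(D(Q+Q_0))\le\Phi+2\zeta\le(1+2\eta)\Phi .$$
Together these give
$$\operatorname{tr}Q+\frac{1-\eta}{1+2\eta}\operatorname{tr}Q^2\le\operatorname{tr}J .$$
At $\eta=1/2$ the right side of (12) is $27.5+9\sqrt{10}<56$, which proves the first claim. As $\eta\to1$ it tends to $10.5+6\sqrt3<21$, which proves the second. ∎

### A.2 Proof of Lemma 4

Take $z=l$, $a(l,u)=\langle u,f_l\rangle$ and $\nu=d\,\nu_0$. Put $M=\tau\lambda^2=\max_l|f_l|^2$ and $c_*=\|Q\|_F/\tau$.

Let $\mathcal C$ be the class of maps $\phi$ from $[K_c]$ to a Euclidean space such that
$$\max_l|\phi_l|\le1\qquad\text{and}\qquad\sum_{k,l}q_kq_l\langle\phi_k,\phi_l\rangle^2\le c_*^2 .$$
Since $Q\preceq I$ and $\Sigma\preceq\lambda^2I$, the class contains the two centered maps
$$\psi_l=Q^{1/2}f_l/\sqrt M,\qquad\psi_l^*=Q^{1/2}\Sigma f_l/(\lambda^2\sqrt M).$$
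It also contains $\phi\otimes\psi$ whenever $\max_l|\phi_l|\le1$. Define
$$h(t)=\sup_{\phi\in\mathcal C}\mathbb E|\mathbb E_t\phi-\mathbb E\phi|^2 ,$$
a nondecreasing function bounded by $1$. We have $\int a(k,u)a(l,u)\,d\nu=\epsilon\langle\psi_k,\psi_l\rangle$. Hence, for any vectors $y_l$,
$$\int\Big|\sum_ly_l\,a(l,u)\Big|^2d\nu=\epsilon\,\Big|\sum_ly_l\otimes\psi_l\Big|^2.\tag{13}$$

**Step 1: one jump.** Let $\max_l|\phi_l|\le1$. For a fixed mark $u$, put $\Delta_0=\mathbb E[\phi a]$ and $\xi=\mathbb E_t[\phi a]-\Delta_0$. By (3),
$$\Delta-\Delta_0=\xi-v(\mathbb E_t\phi+\Delta),\qquad(1+v)(\Delta-\Delta_0)=\xi-v(\mathbb E_t\phi+\Delta_0).\tag{14}$$
The vectors $\mathbb E_t\phi$, $\mathbb E_t\phi+\Delta$ and $\mathbb E\phi+\Delta_0$ are averages of $\phi$, so they have norm at most $1$. Thus $|\Delta_0|\le2$, and $|\Delta_0|\le1$ if $\mathbb E\phi=0$. Multiplying the norms in (14) gives
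$$(1+v)|\Delta-\Delta_0|^2\le(|\xi|+|v|)\big(|\xi|+(1+|\Delta_0|)|v|\big).$$
By (13), both $\mathbb E\int|\xi|^2d\nu$ and $\mathbb E\int v^2d\nu$ are at most $\epsilon h(t)$. Therefore
$$\mathcal E|\Delta-\Delta_0|^2\le8\epsilon h(t),\qquad\text{and}\qquad\mathcal E|\Delta-\Delta_0|^2\le6\epsilon h(t)\ \text{ if }\mathbb E\phi=0.\tag{15}$$

**Step 2: a bound on $h$.** For $\phi\in\mathcal C$, (13) and the Cauchy–Schwarz inequality give
$$\mathcal E|\Delta_0|^2=\epsilon\sum_{k,l}q_kq_l\langle\phi_k,\phi_l\rangle\langle\psi_k,\psi_l\rangle\le\epsilon c_*^2 .$$
With (4) and (15), this yields $h(t)\le\int_0^t(2\epsilon c_*^2+16\epsilon h(s))\,ds$. By Grönwall's inequality, $h(t)\le2\epsilon c_*^2\,t\,e^{16\epsilon t}$. Hence $\int_0^1h\le\epsilon c_*^2e^{16\epsilon}$.

**Step 3: the map $\phi_l=f_l/\sqrt M$.** This map is centered and has $\Delta_0=\Sigma u/\sqrt M$. So
$$\mathcal E|\Delta_0|^2=\frac d{bM}\operatorname{tr}(\Sigma^2Q)\le\frac\epsilon{\tau^2}\operatorname{tr}Q .$$
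By the second identity in (14), with $\mathbb E\xi=0$ and $\mathbb Ev=0$,
$$2\,\mathcal E\langle\Delta_0,\Delta-\Delta_0\rangle=-2\,\mathbb E\int v\langle\Delta_0,\mathbb E_t\phi\rangle\,d\nu=-\frac{2\epsilon}\tau\,\mathbb E\langle\mathbb E_t\psi^*,\mathbb E_t\psi\rangle\le2\epsilon h(t).$$
Adding (15) gives $\mathcal E|\Delta|^2\le\epsilon\tau^{-2}\operatorname{tr}Q+8\epsilon h(t)$. Integrating (4) over $[0,1]$, we get
$$\frac{\mathbb E|\hat f|^2}M\le\frac\epsilon{\tau^2}\big(\operatorname{tr}Q+8\epsilon e^{16\epsilon}\operatorname{tr}Q^2\big).$$
Finally, $M\epsilon/\tau^2=d\lambda^4/b$. ∎

## Appendix B. Proofs of the threshold theorems

We work under ODCNM, since Theorem 5 is a special case of Theorem 9.

### B.1 Reduction to a tree

This step follows Mossel et al. (2015). Define a random tree by two rules.

- A row with vector $x$ has $\mathrm{Poisson}(d_r)$ column children. Their labels have law $q_l(1+\langle x,f_l\rangle)$, and their weights are independent and size-biased.
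- A column with label $l$ and weight $\theta$ has $\mathrm{Poisson}(d_c\theta)$ row children. Their vectors have density $1+\langle x,f_l\rangle$ with respect to the prior.

The root is drawn from the prior. Its *depth-$m$ posterior* conditions on the shape and weights down to depth $m$, and on the memberships at depth $m$.

Fix $m\ge1$ and two distinct nodes of the network. Breadth-first exploration couples their radius-$m$ neighborhoods, including memberships and weights, with two independent such trees with probability $1-o(1)$. Indeed, only $O_P(1)$ nodes are explored, each binomial offspring law converges to its Poisson limit, and each step changes the density of an unexplored node's membership and weight by a factor $1+O(\rho)$.

Let $\mathcal V$ be the set of nodes at distance less than $m$ from either root. Let $\mathcal G_m$ be generated by $A$, $\Theta_c$ and all memberships outside $\mathcal V$. Given $\mathcal G_m$, the memberships in $\mathcal V$ have density, with respect to the prior, proportional to
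$$\prod_{\text{edges meeting }\mathcal V}(1+W(i,j))\prod_{\text{non-edges meeting }\mathcal V}(1-\Omega(i,j)).$$
The first product is the one that defines the two tree posteriors. Up to a constant and an error $O_P(\rho)$, the logarithm of the second is
$$-\rho\sum_{i\in\mathcal V}\Big\langle x_i,\sum_{j\notin\mathcal V}\theta_c(j)f_{\ell(j)}\Big\rangle-\rho\sum_{j\in\mathcal V}\theta_c(j)\Big\langle\sum_{i\notin\mathcal V}x_i,\ f_{\ell(j)}\Big\rangle .$$
Each inner sum differs by $O_P(1)$ from a full sum of centered i.i.d. bounded vectors, so it is $O_P(\sqrt n)$. The display is therefore $o_P(1)$, uniformly over the memberships in $\mathcal V$.

It follows that the joint posterior of the two roots given $\mathcal G_m$ is within $o_P(1)$, in total variation, of the product of their depth-$m$ tree posteriors.

Suppose a fixed number of rows with known memberships is appended. With probability $1-o(1)$ they miss both neighborhoods, and they change the second product by a factor $1+O_P(\rho)$. So the same conclusion holds, as needed for Remark 8.

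### B.2 Proof of parts 1 and 3 of Theorems 5 and 9, and of Corollary 6

Let $u_m$ be the depth-$m$ posterior mean of $x$ at a row root, and $\hat f_m$ that of $f_l$ at a column root. Put $Q_m=b\,\mathbb E\,u_m\otimes u_m$. The depth-$m$ posterior is unchanged if we also reveal the whole weighted tree and all deeper memberships. These enlarged $\sigma$-fields decrease with $m$, so $Q_m$ decreases to a limit $Q$.

Given the vector $x$ of a row, the data below one of its children have density $1+\langle x,\hat f_{m-1}\rangle$ with respect to their marginal law. The children's posterior means are therefore sufficient for $x$. They form the Poisson process of Lemma 3, with $\nu$ equal to $d_r$ times the law of $\hat f_{m-1}$ under a size-biased weight.

In the same way, Lemma 4 applies with $d=d_c\theta$ to a column of weight $\theta$. The size-biased weight has mean $m_2$. So, with $\epsilon=d_c\theta_{\max}\tau\lambda^2/b$,
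$$\operatorname{tr}Q_m+\tfrac14\operatorname{tr}Q_m^2\le\frac{d_r}b\,\mathbb E|\hat f_{m-1}|^2\le\kappa\big(\operatorname{tr}Q_{m-2}+8\epsilon e^{16\epsilon}\operatorname{tr}Q_{m-2}^2\big).\tag{16}$$
Since $d_r=\gamma^2d_c$, we have $d_c\lambda^2/b=\sqrt{\kappa/m_2}/\gamma$. Thus (2) gives $\epsilon\le\sqrt\kappa/60$. For $\kappa\le6/5$, this implies $8\kappa\epsilon e^{16\epsilon}<0.24$. Letting $m\to\infty$ in (16) gives $\operatorname{tr}Q^2\le100(\kappa-1)\operatorname{tr}Q$. Since $(\operatorname{tr}Q)^2\le K_r\operatorname{tr}Q^2$,
$$\operatorname{tr}Q\le100K_r\max(\kappa-1,0).\tag{17}$$
Lemma 4 also gives $\limsup_m\mathbb E|\hat f_m|^2\le C\operatorname{tr}Q$, uniformly over the weight of the root.

*Part 1.* If $\kappa\le1$, then $u_m\to0$ and $\hat f_m\to0$ in probability. The posterior density of a root is proportional to a product, over its $O_P(1)$ children, of factors $1+\langle x,\hat f_{m-1}\rangle$ or $1+\langle u_{m-1},f_l\rangle$. So the tree posterior converges to the prior in expected total variation.

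Now apply B.1, letting first $n\to\infty$ and then $m\to\infty$. By convexity, conditioning on $(A,\Theta_c)$ instead of $\mathcal G_m$ cannot increase the expected distance to the prior. The model is therefore unrecoverable.

*Part 3.* By Jensen's inequality and B.1, for every $m$,
$$\limsup\mathcal R\le\mathbb E\langle u_m,\hat f_m\rangle^2\le\mathbb E|u_m|^2\,\mathbb E|\hat f_m|^2,$$
where the two trees are independent. Let $m\to\infty$ and use (17).

*Corollary 6.* Suppose that $\alpha_{\min}\ge60\max(1,d_c)$. Since $\tau\lambda^2\le1/p_{\min}$, we have $\epsilon\le d_c/\alpha_{\min}\le1/60$. For $\kappa\le1$, (16) again forces $Q=0$. So the model is unrecoverable under either hypothesis of the corollary.

Fix a permutation. Let $\xi_i$ be the loss at node $i$, minus the loss of the same estimate averaged over an independent membership drawn from the prior. The $\xi_i$ are bounded, and unrecoverability gives $\mathbb E\xi_i\xi_k\to0$ uniformly over $i\ne k$. Their average therefore tends to $0$ in $L^2$. Each subtracted term is at least the risk of the best constant guess. As there are finitely many permutations, both bounds follow. ∎

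### B.3 Proof of part 2 of Theorems 5 and 9

Constants here do not depend on $\kappa$. Call the membership of a node, together with its weight if it is a column, its *type*. Given the types, the entries of $Y$ are independent. Their first and second moments are the kernels
$$\mathcal K_1=\theta\langle x,f_l\rangle,\qquad\mathcal K_2=\theta(1+\langle x,f_l\rangle)/\rho+O(1).$$
View these as operators between the $L^2$ spaces of row and column types. The norm of $\mathcal K_1$ is $s=\sqrt{m_2\lambda^2/b}$. Since $\lambda^2/b\le1$, the norm of $\mathcal K_2$ is $\sigma=(1+o(1))\sqrt{m_2}/\rho$. Hence
$$r:=\sigma/(ns^2)\to\kappa^{-1/2}<1 .$$
The supremum norms of the kernels are at most $Cs$ and $C\sigma$. So a product of kernels along a path of length $k$, averaged over the interior types, is bounded by $Cs^k$ for $\mathcal K_1$ and by $C\sigma^k$ for $\mathcal K_2$. These bounds are uniform in the types of the endpoints.

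Fix a row $i$ and a column $j$. There are $N=(1+o(1))n^{L-1}$ self-avoiding walks $\omega$ of length $L$ between them. Write $Y_\omega=\prod_{e\in\omega}Y(e)$. Averaging around the cycle formed by $\omega$ and $(i,j)$ gives
$$\mathbb E\,W(i,j)Y_\omega=m_2^{-1}\operatorname{tr}\big((m_2\Sigma/b)^{(L+1)/2}\big)\ge s^{L+1}/m_2 .$$

For the second moment, fix $\omega$ and consider another such walk $\omega^*$. It consists of $h$ edges shared with $\omega$ and $k$ excursions. An excursion has both endpoints on $\omega$, and no edge or interior node on $\omega$. The endpoints of the excursions cut $\omega$ into at most $2k+1$ pieces, each entirely shared or entirely unshared. Averaging over the interiors of the pieces and excursions gives
$$|\mathbb EY_\omega Y_{\omega^*}|\le C^{k+1}s^{2(L-h)}\sigma^h .$$

The walk $\omega^*$ has $L-h-k$ nodes off $\omega$, which can be chosen in at most $C^kn^{L-h-k}$ ways. The endpoints and lengths of the excursions can be chosen in at most $(L+1)^{3k}$ ways. When $k=1$, there are at most $h+1$ such choices for each $h$. When $k=0$, we have $\omega^*=\omega$. Therefore, for large $n$,
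$$\sum_{\omega,\omega^*}|\mathbb EY_\omega Y_{\omega^*}|\le CN^2s^{2L}\Big(nr^L+\sum_{h\ge0}(h+1)r^h+\sum_{k\ge2}(CL^3)^kn^{1-k}\Big).$$
By the choice of $L$, the first and third terms in the parentheses tend to $0$. The second tends to $(1-\kappa^{-1/2})^{-2}$.

Before its final scaling, Algorithm 1 computes $T=\sum_\omega c_\omega Y_\omega$. The coefficients $c_\omega\ge0$ are independent of the network, with $\mathbb Ec_\omega=1$ and $\mathbb Ec_\omega^2\le2$. Hence, for large $n$,
$$\mathbb E\,W(i,j)T\ge m_*:=Ns^{L+1}/m_2,\qquad\mathbb ET^2\le v_*:=CN^2s^{2L}(1-\kappa^{-1/2})^{-2}.$$
Take the final scalar to be $m_*/v_*$. The gain is then at least $m_*^2/v_*=c(1-\kappa^{-1/2})^2$. ∎

### B.4 Proof of Theorem 10

For part 1, replace $f_{\ell(j)}$ by $\tilde P\,\Pi_c(j,:)'-\mathbf 1$. These vectors are i.i.d., bounded and centered, and their covariance has norm $\lambda^2/b^*$. Sections B.1 and B.3 use no other property of the column memberships. In particular B.3, with $\lambda^2/b^*$ in place of $\lambda^2$, gives weak recovery for $\kappa>1$.

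Define $Q^*_m$ for a column root as $Q_m$ was defined for a row root, using $q$ and $b^*$. The centered posterior mean of a column is mapped to $\hat f_m$ by a linear map of norm $\lambda$. So $\mathbb E|\hat f_m|^2\le\lambda^2\operatorname{tr}Q_m^*/b^*$. Apply Lemma 3 on both sides and let $m\to\infty$:
$$\operatorname{tr}Q+c_0\operatorname{tr}Q^2\le\frac{d_r\lambda^2}{bb^*}\operatorname{tr}Q^*,\qquad\operatorname{tr}Q^*\le\frac{d_c\lambda^2}{bb^*}\operatorname{tr}Q .$$
For $\kappa\le1$ these force $Q=Q^*=0$, and we conclude as in B.2.

For part 2, the argument of B.1 applies with a single set of nodes and $\mathrm{Poisson}(d)$ offspring. Lemma 3 gives
$$\operatorname{tr}Q+c_0\operatorname{tr}Q^2\le(d\lambda^2/b^2)\operatorname{tr}Q .$$
So $Q=0$, and we again conclude as in B.2. ∎

## Appendix C. Proof of Theorem 11

We use two known results. Let $X$ be bounded, with mean $0$ and variance $1$, and let $Z$ be an independent standard normal variable. Put
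$$F_X(s)=\mathbb E\big(\mathbb E[X\mid\sqrt sX+Z]\big)^2,\qquad\psi_X(s)=\tfrac12\int_0^sF_X .$$
The function $F_X$ is smooth, nondecreasing and at most $1$. Guo et al. (2011) give
$$F_X(s)=s+\big(\tfrac12(\mathbb EX^3)^2-1\big)s^2+O(s^3).\tag{18}$$

Next, let $X_i$ and $Y_j$ be independent samples of two such variables $X$ and $Y$. Observe $G(i,j)=\sqrt{\beta/n_r}\,X_iY_j+Z(i,j)$ with independent standard normal noise, where $n_c/n_r\to\gamma^2$. Miolane (2017, Theorem 1 and Corollary 1) proves that the mutual information $I_G$ between all the $X_i,Y_j$ and $G$ satisfies
$$I_G/n_r\to\tfrac12\beta\gamma^2-\mathcal F^*(\beta).\tag{19}$$
Here $\mathcal F^*(\beta)$ is the supremum of
$$\mathcal F(u,v)=\psi_X(\beta\gamma^2v)+\gamma^2\psi_Y(\beta u)-\tfrac12\beta\gamma^2uv$$
over the nonnegative solutions of $u=F_X(\beta\gamma^2v)$, $v=F_Y(\beta u)$. By the I-MMSE relation, $I_G/n_r$ is uniformly Lipschitz in $\beta$. So $\mathcal F^*$ is continuous.

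**Step 1: the membership laws.** Take $\alpha=(a,a^*)$ with $a^*\ge a$, and let $X$ be the standardized $\mathrm{Beta}(a,a^*)$ variable. As $a^*\to\infty$, its squared skewness $(\mathbb EX^3)^2$ tends to $4/a$.

For $K_c=2$, let $Y$ equal $\sqrt\tau$ with probability $1/(1+\tau)$, and $-1/\sqrt\tau$ otherwise. Then $(\mathbb EY^3)^2=\tau-2+1/\tau$. For $K_c>2$, slightly decrease the mass at $\sqrt\tau$. Spread the remaining mass over $K_c-1$ distinct values near $-1/\sqrt\tau$, keeping mean $0$ and variance $1$. This changes $\mathbb EY^3$ arbitrarily little.

By the hypothesis of the theorem, we can therefore fix $X$ and $Y$ with $\max Y^2=\tau$ and
$$\gamma\big((\mathbb EX^3)^2-2\big)+(\mathbb EY^3)^2-2>0.\tag{20}$$

**Step 2: the Gaussian model.** First take $\beta=1/\gamma$. Put $v(u)=F_Y(u/\gamma)$ and $T(u)=F_X(\gamma v(u))$. By (18) and (20), $T(u)>u$ for small $u>0$. Since $T\le1$, it has a least positive fixed point $u_*$. On $(0,u_*)$,
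$$\frac d{du}\mathcal F(u,v(u))=\frac\gamma2\,\frac{dv}{du}\,(T(u)-u)\ge0,$$
with strict inequality near $0$. Hence $\mathcal F^*(1/\gamma)\ge\mathcal F(u_*,v(u_*))>0$. By continuity, we can fix $\beta<1/\gamma$ with $\mathcal F^*(\beta)>0$.

**Step 3: transfer to ONM.** Let $y_l$ and $q_l$ be the values and probabilities of $Y$. The space $H$ is a line, so $x_i=X_ie/\sqrt b$ for a unit vector $e\in H$. For a small fixed $\delta>0$, set
$$f_l=\delta\sqrt b\,y_l\,e,\qquad\rho=\frac\beta{n_r\delta^2}.$$
Then $\tilde P$ is positive, has rank two and distinct columns, and Assumption 1 holds with the prescribed $\tau$. Also $W(i,j)=\delta X_iY_j$, $G=\sqrt\rho\,W+Z$ and $\kappa=\beta^2\gamma^2<1$.

We compare $A$ with $G$ one entry at a time, as in Deshpande et al. (2017). Let $W_0$ be any variable with $|W_0|\le C\delta$. A $\mathrm{Bernoulli}(\rho(1+W_0))$ observation and the observation $\sqrt\rho\,W_0+Z$ each have mutual information with $W_0$ equal to
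$$\tfrac12\rho\operatorname{Var}(W_0)+O(\rho\delta^3+\rho^2).\tag{21}$$
For the first, the second derivative of the negative binary entropy is $\rho^{-1}(1+O(\delta+\rho))$ on the range of $\rho(1+W_0)$. For the second, use the I-MMSE relation and the fact that the derivative of the mean square error is minus the expected squared posterior variance (Guo et al., 2011).

Let $I_A$ be the mutual information between the memberships and $A$. Replace the entries of $A$ by those of $G$ one at a time, and apply (21) conditionally on the other entries. This gives
$$I_A\le I_G+Cn_rn_c(\rho\delta^3+\rho^2).$$
On the other hand, the expected variance of $W(i,j)$ given any set of entries of $A$ is at least $\delta^2-\mathcal R$. So the chain rule and (21) give
$$I_A\ge\tfrac12\rho\,n_rn_c(\delta^2-\mathcal R)-Cn_rn_c(\rho\delta^3+\rho^2).$$
Divide by $n_r$, and use (19) and $\rho n_c\delta^2\to\beta\gamma^2$. We obtain
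$$\frac{\beta\gamma^2}{2\delta^2}\,\liminf\mathcal R\ge\mathcal F^*(\beta)-C\delta ,$$
where $C$ does not depend on $\delta$. The right side is positive for small $\delta$. ∎
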